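# Optimal rates for learning the ideal dictionary from block-wise compressive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal dictionary of an image is the one that Lasso-based dictionary learning would return if the whole image were available. We determine how well it can be estimated when each of $N$ blocks in $\mathbb R^n$ is seen through $m<n$ linear measurements and $L$ distinct sensing matrices are in use. No sparse model is assumed. For fixed dimensions and up to logarithmic factors, the minimax squared error over images with a stable ideal dictionary is $N^{-1}+L^{-2/(n-m)}$. The minimax excess misfit over all images is $N^{-1/2}+L^{-2/(n-m)}$. Gaussian matrices attain both rates, and no design fixed in advance does better. The usual estimator, which minimizes the misfit of the measurements, is not even consistent. If the matrices may depend on earlier measurements, one measurement per block gives a squared error of order $1/N$, and this is optimal.

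**Index Terms.** Blind compressed sensing, dictionary learning, spatial diversity, minimax rates, adaptive sensing.

## I. Introduction

In Blind Compressed Sensing (BCS), a sparsifying dictionary is learned from the compressive measurements themselves [2]. Aghagolzadeh and Radha [1] proposed judging the result against the *ideal dictionary*, which Dictionary Learning (DL) would produce from the complete image. This benchmark is meaningful even when the image is not sparse in any dictionary. They observed that one shared sensing matrix makes the problem ill-posed, and they advocated *spatial diversity*, with an independent Gaussian matrix for each block. Their work raises two questions.

- **Attainable accuracy.** It is argued in [1] that one dictionary update, with the coefficients held fixed, has a squared error of order $1/N$. Actual coefficients must be computed from the measurements. Can any complete procedure reach the ideal dictionary at this rate?

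- **Amount of diversity.** The comparison in [1] is between one matrix and $N$ matrices. How does the best accuracy depend on the number $L$ of distinct matrices, and can a careful design improve on a random one?

Both answers are governed by $q=n-m$, the number of *unmeasured* dimensions per block. We prove the following minimax rates, where $\tilde\Theta$ hides powers of $\log N$. Regular images, defined in Section II, are those whose ideal dictionary is unique and stable.

| Sensing | Squared error, regular images | Excess misfit, all images |
|---|---|---|
| $L$ matrices chosen in advance | $\tilde\Theta(N^{-1}+L^{-2/q})$ | $\tilde\Theta(N^{-1/2}+L^{-2/q})$ |
| Matrices chosen with feedback | $\Theta(N^{-1})$ | not determined here |

Thus the rate $1/N$ is impossible without feedback once $q\ge3$, even at full diversity. For $8\times8$ blocks at 50% sampling, the optimal rate is $N^{-1/16}$. With feedback, a single measurement per block restores $1/N$.

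Section II formulates the problem and reviews earlier work. Section III proves the negative results and a spectral property of the Lasso misfit. Section IV uses that property to construct optimal estimators, and Section V concludes.

### A. Notation

We fix $1\le m<n$, the number of atoms $p\ge1$, and $0<\lambda<\sqrt p$. Positive constants $c,C$ may change from line to line. They depend only on $n,m,p,\lambda$ and, in statements about $\kappa$-regular images, on $\kappa$.

The Euclidean norm is $|\cdot|$, and $\langle\xi\rangle=1+|\xi|$. We write $t_\pm=\max\{\pm t,0\}$. The Fourier transform of a function or measure is $\mathcal F\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$. The smooth cutoff $\chi$ equals one on the unit ball and has support inside $(-2,2)^n$. The Lasso misfit is
$$f_D(x)=\min_\alpha\ \tfrac12|x-D\alpha|^2+\lambda\|\alpha\|_1 .$$

## II. Problem Statement and Prior Art

### A. The ideal dictionary

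An *image* is an arbitrary list of blocks $x_1,\dots,x_N$ in the unit ball of $\mathbb R^n$. As in [1], dictionaries range over
$$\mathcal D=\{D\in\mathbb R^{n\times p}:\|D\|_F=\sqrt p\}.$$
For $\lambda\ge\sqrt p$ all Lasso coefficients would vanish, which explains our range of $\lambda$. An ideal dictionary $D^*$ is a minimizer over $\mathcal D$ of
$$\psi(D)=\frac1N\sum_{j=1}^N f_D(x_j).$$

We use two measures of error. The *excess misfit* is $\mathcal E(D)=\psi(D)-\psi(D^*)$. The distance $\rho(D,D^*)$ is the Frobenius distance, minimized over permutations and sign changes of the columns.

**Definition 1 (regular image).** An image is *$\kappa$-regular* if $\mathcal E(D)\ge\kappa\rho(D,D^*)^2$ for all $D\in\mathcal D$, and every linearly independent set of columns of $D^*$ has least singular value at least $\kappa$.

### B. Measurement schemes

An estimator $\hat D\in\mathcal D$ is given the matrices $\Phi_j\in\mathbb R^{m\times n}$ and the noiseless measurements $y_j=\Phi_jx_j$.

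**Definition 2 (diversity and feedback).** A scheme has *diversity $L\le N$* if its matrices are chosen independently of the image, possibly at random, and have at most $L$ distinct row spaces. In a *feedback scheme*, the blocks are measured one at a time, once each, and the next block and its matrix may depend on earlier measurements.

The Block-based Independent Gaussian (BIG) scheme of [1] uses independent matrices with i.i.d. $\mathcal N(0,1/m)$ entries, so $L=N$. A *Gaussian bank* consists of $L$ such matrices, from which every block picks one uniformly and independently. The estimator studied in [1], called DL-M, seeks a minimizer of
$$\hat\psi(D)=\frac1N\sum_{j=1}^N f_{\Phi_jD}(y_j).$$

### C. Prior art

Recovery guarantees for BCS assume a generating sparse model [2]–[5], as do the complete-data minimax bounds of [6]. Tachella, Chen and Davies [7] bound the number of operators needed to identify a low-dimensional signal set. Without a model, a covariance matrix can be estimated at the parametric rate for every $m\ge1$ [8]. To our knowledge, no rate was known for the ideal dictionary.

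Related negative results include the inconsistency of a missing-data version of $k$-means [9] and the precision limits of supervised learning with missing attributes [10]. Cholaquidis [11] obtains logarithmic minimax rates for a whole distribution when the projection directions avoid a fixed cap. Our lower bound assumes no such gap.

We borrow several ideas. Functions invisible to finitely many projections, called ghosts, are classical in tomography [12]. Their construction from vanishing polynomials is recalled in [11]. The dimension count behind the exponent $1/q$ also governs the approximation of Sobolev classes by ridge functions [13], [14]. Those approximation bounds concern the worst function of an infinite-dimensional class and do not apply to the family $\{f_D\}$. Our main new construction is a ghost that has bounded mass and is concentrated at the activation threshold of an atom.

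The upper bounds use the Fourier decay of polyhedra [15], the Lipschitz dependence of polyhedral projections on their constraints [16], a weighted form of Beurling's sampling argument [17], and Barron's sampling of frequencies [18]. We prove the versions we need.

## III. Mathematical Analysis

### A. Images with one active atom

Put $\tau=\lambda/\sqrt p$ and $r=\min\{1,4\tau/3\}$, so that $\tau<r<\sqrt2\,\tau$. Write a longest column of $D\in\mathcal D$ as $su$, with $|u|=1$ and $1\le s\le\sqrt p$. The other columns have norm at most $\sqrt{p/2}$.

The Lasso residual of $x$ has norm at most $|x|$. If $|x|\le r$, its inner products with the other columns are smaller than $\lambda$ in absolute value, so those columns are unused. For an image made of such blocks,
$$\psi(D)=\frac1{2N}\sum_j|x_j|^2-H(u,s),\qquad H(u,s)=\frac1{2N}\sum_j\big(|u\cdot x_j|-\lambda/s\big)_+^2. \tag{1}$$

Fix a unit vector $e$, and let $\Pi$ be the projection onto $e^\perp$. Let $W$ be the ball with center $\tau e$ and radius $r-\tau$. A *test image* has $N_1=\lfloor\eta N\rfloor$ blocks in $W$, called probes, and all its other blocks equal $re$. Define
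$$g(x)=(e\cdot x-\tau)_+\,\Pi x,\qquad G=\frac1N\sum_jg(x_j).$$

**Lemma 3.** *There are $\eta_0,\kappa_0>0$ such that every test image with $0\le\eta\le\eta_0$ is $\kappa_0$-regular. From any $\hat D$ and $e$ one can compute a vector $\hat G$ with*
$$|\hat G-G|\le C\rho(\hat D,D^*)+C\eta|G|. \tag{2}$$

*Proof.* The function $H_0(u,s)=\frac12(r|u\cdot e|-\lambda/s)_+^2$ is maximal only at $(\pm e,\sqrt p)$. Use the chart $u=\sqrt{1-|v|^2}\,e+v$ with $v\perp e$. Near $(e,\sqrt p)$, the function $H_0$ is smooth, $\partial_sH_0>0$, and
$$\nabla_vH_0(v,\sqrt p)=-\gamma v+O(|v|^3),\qquad\gamma=r(r-\tau).$$

The difference $H-H_0$, its gradient, and the Lipschitz constant of its gradient are all $O(\eta)$. For small $\eta$, there is therefore a fixed neighborhood of $(e,\sqrt p)$ in which $\partial_sH\ge c$ and $H(\cdot,\sqrt p)$ is $\gamma/2$-strongly concave, with an interior maximizer $v^*$. Outside this neighborhood and its mirror image, $H\le\max H-c$. With $u^*$ corresponding to $v^*$, it follows that
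$$\max H-H(u,s)\ge c\big(\min_\pm|u\mp u^*|^2+\sqrt p-s\big).$$
Hence $D^*=[\sqrt p\,u^*,0,\dots,0]$. Regularity follows from
$$\rho(D,D^*)^2\le\min_\pm|su\mp\sqrt p\,u^*|^2+p-s^2.$$

Since $\nabla_vH(0,\sqrt p)=G$, strong concavity gives $|v^*|\le C|G|\le C\eta$. Stationarity at $v^*$ then gives
$$|G-\gamma v^*|\le C\eta|v^*|+C|v^*|^3\le C\eta|G|.$$
Let $\hat u$ be the direction of a longest column of $\hat D$, signed so that $\hat u\cdot e\ge0$. If $\rho(\hat D,D^*)$ is below a small constant, this column is the one matched to $\sqrt p\,u^*$, so $|\hat u-u^*|\le C\rho(\hat D,D^*)$. Otherwise that inequality is trivial. Take $\hat G=\gamma\Pi\hat u$. ∎

### B. Consistency

The calculation in [1] uses coefficients that do not depend on $\Phi_j$. Optimizing the coefficients introduces a bias that does not vanish with $N$.

**Theorem 4.** *There are $c,\kappa>0$ and, for every even $N$, a $\kappa$-regular image with the following property. Under BIG measurements, with probability tending to one, every minimizer $\hat D$ of $\hat\psi$ satisfies $\rho(\hat D,D^*)\ge c$.*

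*Proof.* Let $D_u=[\sqrt p\,u,0,\dots,0]$, and let $x$ have length $\ell>0$ and angle $\vartheta$ with $u$. Solving the scalar Lasso gives $\mathbb Ef_{\Phi D_u}(\Phi x)=\ell^2/2-\Gamma_\ell(\vartheta)$, where
$$\Gamma_\ell(\vartheta)=\tfrac12\mathbb E\big(\ell|a\cos\vartheta+b\sin\vartheta|-\tau/a\big)_+^2 .$$
Here $a=|\Phi u|$ and $b\sim\mathcal N(0,1/m)$ are independent. The function $\Gamma_\ell$ is even and $C^1$.

Let $a'$ be an independent copy of $a$. It stochastically dominates $|b|$, so
$$2\Gamma_\ell(\pi/2)\le\mathbb E(\ell a'-\tau/a)_+^2<\mathbb E(\ell a-\tau/a)_+^2=2\Gamma_\ell(0).$$
For the strict inequality, symmetrize in $a,a'$. Both $\ell a$ and $-\tau/a$ increase with $a$, so by convexity of $t_+^2$ the matched pairing gives at least as large a sum as the crossed one. It gives a strictly larger sum when $a\ne a'$ are both large. Consequently $\Gamma_\tau'(\vartheta_0)\ne0$ for some $\vartheta_0\in(0,\pi/2)$.

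Let half of the blocks equal $re$, and let the rest equal a vector $x_0$ of length $\tau$ at angle $\vartheta_0$ from $e$. The latter contribute nothing to $H$ in (1). By Lemma 3 with $\eta=0$, the image is $\kappa_0/2$-regular and $D^*=D_e$.

By the uniform law of large numbers, $\hat\psi$ converges uniformly on $\mathcal D$, in probability, to its continuous mean $\Psi$. As $u$ rotates from $e$ toward $x_0$, the initial derivative of $\Psi(D_u)$ is $\frac12\Gamma_\tau'(\vartheta_0)\ne0$. Thus $\Psi(D^*)>\min\Psi$. Continuity and invariance under signed permutations give the claim. ∎

### C. Accuracy

We now turn to arbitrary estimators. Let $\mathcal H_k$ be the space of real homogeneous polynomials of degree $k$ on $\mathbb R^n$, with the $L^2$ inner product of the uniform probability measure on the sphere. The *Gaussian polynomial* is a standard Gaussian vector in $\mathcal H_k$ divided by $\sqrt{\dim\mathcal H_k}$. Its law is rotation invariant, and its value at each unit vector has variance one.

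On the sphere, $P\in\mathcal H_k$ is a sum of harmonics of degree at most $k$ and has radial derivative $kP$. Therefore $\int|\nabla P|^2\le k(2k+n-2)\int P^2$. Iteration, rotation invariance and homogeneity give, for the Gaussian polynomial,
$$\mathbb E|\nabla^jP(\xi)|\le Ck^j|\xi|^{k-j},\qquad j=0,1,2. \tag{3}$$

The next lemma turns a polynomial into a perturbation of the probes, concentrated within about $1/k$ of the threshold $e\cdot x=\tau$.

**Lemma 5.** *Let $k\ge4$, and let $e,e'$ be orthonormal. There are a probability density $\mu_0$ on $W$ with $\int g\mu_0=0$, a number $\theta\in[c/k,C/k]$ independent of $e,e'$, and a linear map $P\mapsto\nu_P$ from $\mathcal H_k$ to real functions of integral zero, such that:*

*(a) if $P$ vanishes on the row space of $\Phi$, the push-forward of $\nu_P$ under $\Phi$ is zero;*

*(b) $\int g\,\nu_P=\theta P(e)\,e'$;*

*(c) $|\nu_P|\le Z(P)\mu_0$, where $\mathbb EZ(P)\le C$ for the Gaussian polynomial.*

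*Proof.* Write $x=(\tau+t)e+z$ with $z\perp e$, and let $(\omega,\zeta)$ be the frequencies dual to $(t,z)$. Put $\beta=(r-\tau)/3$ and $h=\beta/(4nk)$.

*The profile along $e$.* Let $S(u)$ be the probability that a $\mathrm{Binomial}(2k,\sin^2(u/2))$ variable is at least $k$. This is a maximally flat filter of the kind used in [19]. It is an even trigonometric polynomial of degree at most $2k$. A union bound gives $0\le S(u)\le\min\{1,u^{2k}\}$, and $S\ge1/2$ on $[\pi/2,\pi]$.

Fix an even Schwartz function $a\ge0$ that has spectrum in $[-1,1]$ and is positive on $[0,\pi]$. Fix also a smooth probability density $\phi$ supported in $(1,2)$. Define
$$A(u)=\int\phi(s)\,(Sa)(u/s)\,ds .$$
Then $A$ is even and Schwartz, with spectrum in $[-2k-1,2k+1]$. On functions of $u/s$ we have $u\partial_u=-s\partial_s$. Integration by parts in $s$ therefore gives, uniformly in $k$,
$$|u^jA^{(j)}(u)|\le C\min\{u^{2k},u^{-2}\},\qquad j=0,1,2. \tag{4}$$
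The bounds on $S$ also show that $I=\int A(u)u^{-2}du$ lies in $[c,C]$.

*The transverse profile.* Let $b$ be the Fourier transform of a smooth even probability density on $\{|z|\le\beta/2\}$. With $\operatorname{sinc}y=\sin y/y$, define
$$B(\zeta)=b(\zeta)\prod_{i=1}^{n-1}\operatorname{sinc}^k(\sqrt3\,h\zeta_i).$$
We have $\operatorname{sinc}^2y\le(1+y^2/3)^{-1}$. For $|y|<\pi$ this follows from the Laurent series of $1/\sin^2y$, whose coefficients are positive, and otherwise from $|\sin y|\le1$. Hence
$$|B(\zeta)|\le|b(\zeta)|\,(1+h^2|\zeta|^2)^{-k/2}. \tag{5}$$

*The perturbation.* Define $\nu$ by
$$\mathcal F\nu(\omega,\zeta)=P(\omega e+\zeta)\,\omega^{-k}A(h\omega)\,B(\zeta). \tag{6}$$
The function $\omega^{-k}A(h\omega)$ is entire, has exponential type at most $(2k+1)h\le\beta$, and is Schwartz on the real line. The inverse transform of $B$ is supported in $|z|\le\beta/2+\sqrt{3n}\,hk\le\beta$. By the Paley–Wiener theorem, $\nu$ is smooth and supported in $\{|t|\le\beta,\ |z|\le\beta\}$.

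Since (6) is real and even, so is $\nu$. Since (6) vanishes to order at least $k$ at the origin, the moments of $\nu$ of order at most two vanish. Set
$$\nu_P(t,z)=-\nu(t,z-\beta e').$$
The transform of $\nu_P$ vanishes wherever $P$ does, which proves (a).

For (b), write $t_+=(t+|t|)/2$. The polynomial terms integrate to zero, and so does the odd function $|t|z$. Using $|t|=\pi^{-1}\int(1-\cos\omega t)\,\omega^{-2}d\omega$, we obtain
$$\int g\,\nu_P=-\frac{\beta e'}2\int|t|\,\nu=\frac{\beta e'}{2\pi}\int\frac{\mathcal F\nu(\omega,0)}{\omega^2}\,d\omega=\frac{\beta hI}{2\pi}P(e)\,e'.$$

For (c), put $u=h\omega$ and $\xi=e+h\zeta/u$, so that (6) equals $P(\xi)A(u)B(\zeta)$. Note that
$$1\le|\xi|^k\le\max\{1,|u|^{-k}\}\,(1+h^2|\zeta|^2)^{k/2}.$$
The chain rule, (3), (5) and $kh\le1$ give
$$\mathbb E|\partial_u^jP(\xi)|\,|B(\zeta)|\le C\max\{1,|u|^{-k-2j}\}\,\langle\zeta\rangle^2|b(\zeta)|,\qquad j=0,1,2.$$
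Combining this with (4) and $k\ge4$,
$$\mathbb E\big|(1-\partial_u^2)\mathcal F\nu\big|\le C\min\{1,u^{-2}\}\,\langle\zeta\rangle^2|b(\zeta)|.$$
Thus $Z_0=\iint|(1-\partial_u^2)\mathcal F\nu|\,du\,d\zeta$ has bounded mean. Fourier inversion gives
$$|\nu(t,z)|\le Z_0\,h^{-1}(1+t^2/h^2)^{-1}.$$
Let $\mu_0$ be proportional to $(1+t^2/h^2)^{-1}$ on the cylinder $\{|t|\le\beta,\ |z|\le2\beta\}\subset W$. Its normalizing integral is at most $Ch$, so (c) holds with $Z=CZ_0$. Symmetry in $z$ gives $\int g\mu_0=0$. ∎

**Theorem 6.** *Let $\kappa\le\kappa_0$, and let $N$ exceed a constant. Every estimator obeys the following bounds.*

*(a) For every feedback scheme, $\ \sup_{\kappa\text{-regular images}}\mathbb E\rho(\hat D,D^*)^2\ge c/N$.*

*(b) For every scheme of diversity $L$, $\ \sup_{\kappa\text{-regular images}}\mathbb E\rho(\hat D,D^*)^2\ge c\,(N^{-1}+L^{-2/q})$.*

*(c) For every scheme of diversity $L$, $\ \sup_{\text{all images}}\mathbb E\,\mathcal E(\hat D)\ge c\,(N^{-1/2}+L^{-2/q})$.*

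*Proof.* We bound each supremum by an average over random images. For random test images, (2) gives
$$\mathbb E\rho(\hat D,D^*)^2\ge c\,\mathbb E|\hat G-G|^2-C\eta^2\,\mathbb E|G|^2, \tag{7}$$
with constants independent of $\eta$.

*(a)* Fix $e$, and draw the probes independently and uniformly from $W$. By symmetry $\mathbb Eg=0$, so $\mathbb E|G|^2\le C\eta/N$.

Each step of the scheme measures a block that is independent of the past. By induction, given the whole history, the probes are independent and each is uniform on the slice of $W$ determined by its own measurement.

For a unit vector $w$, let $V(w)$ be the expected conditional variance of $g(x)$, summed over coordinates, given the line $x+\mathbb Rw$. It is continuous in $w$. It is positive because $\partial_wg=(e\cdot w)\Pi x+(e\cdot x-\tau)\Pi w$ does not vanish identically on the half-ball $e\cdot x>\tau$. Hence $V\ge c$.

Taking $w\in\ker\Phi_j$ shows that every probe contributes at least $c/N^2$ to the expected conditional variance of $G$. Thus $\mathbb E|\hat G-G|^2\ge c\eta/N$. A small fixed $\eta$ in (7) proves (a).

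*(b)* Let $k=\max\{4,\lceil n(2L)^{1/q}\rceil\}$. Let $\mathcal V\subset\mathcal H_k$ consist of the polynomials that vanish on all the row spaces. Each row space imposes at most $\binom{k+m-1}{m-1}$ linear conditions, and
$$\binom{k+n-1}{n-1}\Big/\binom{k+m-1}{m-1}\ge(k/n)^q\ge2L.$$
Therefore $\dim\mathcal V\ge\frac12\dim\mathcal H_k$.

Draw a uniform unit vector $e$ and a Gaussian polynomial $P$, independently of each other and of the matrices. Choose a unit vector $e'\perp e$ as a measurable function of $e$. By Lemma 5(c), there is a constant $M$ for which the event $\Omega=\{Z(P)\le M\}$ has probability at least $0.9$. Draw the probes independently from the probability density $\mu_0+M^{-1}1_\Omega\,\nu_P$. Then
$$\bar G:=\mathbb E[G\mid e,P]=\sigma1_\Omega P(e)\,e',\qquad\sigma=\frac{\theta N_1}{MN},\qquad\mathbb E|G-\bar G|^2\le\frac CN .$$
Put $U=\hat G\cdot e'/\sigma$. We show that $U$ cannot estimate $P(e)$ well.

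Given the matrices, split $P=P_0+P_1$ with $P_1\in\mathcal V$ and $P_0\perp\mathcal V$. Conditionally on the matrices, $e$ and $P_0$, the variable $P_1(e)$ is centered Gaussian with variance at most one. The mean of this variance over $e$ is $\dim\mathcal V/\dim\mathcal H_k\ge1/2$. So the variance is at least $1/4$ with probability at least $1/3$.

Define $U'$ in the same way as $U$, but with the probe measurements simulated from the push-forwards of $\mu_0+M^{-1}\nu_{P_0}$. Set $U'=0$ if one of these is not a probability measure. Then $U'$ is conditionally independent of $P_1$, and so
$$\mathbb P\{|U'-P(e)|\ge1/4\}\ge\tfrac13\,\mathbb P\{|\mathcal N(0,1)|\ge1/2\}>0.2 .$$
On $\Omega$, Lemma 5(a) shows that $U$ and $U'$ have the same law given the matrices, $e$ and $P$. With probability at least $0.1$, therefore, $\Omega$ holds and $|U-P(e)|\ge1/4$. This gives $\mathbb E|\hat G-\bar G|^2\ge\sigma^2/160$.

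Since $\mathbb E|G|^2\le\sigma^2+C/N$, inequality (7) with a small fixed $\eta$ yields
$$\mathbb E\rho(\hat D,D^*)^2\ge c\sigma^2-C/N\ge c'L^{-2/q}-C/N .$$
Part (a) also applies to this scheme. A suitable convex combination of the two bounds proves (b).

*(c)* The term $L^{-2/q}$ follows from (b) and regularity. For the other term, draw a uniform orthonormal pair $e_1,e_2$ and reveal it to the estimator. Put $r'=(\tau+r)/2$. For $i=1,2$, draw $\lfloor N/2\rfloor$ blocks independently and uniformly from a ball of small fixed radius about $r'e_i$. Any remaining block is zero. Split $H=H_1+H_2$ accordingly in (1).

Every unit vector $u$ has $\min_i|u\cdot e_i|\le1/\sqrt2$, and $r'/\sqrt2<\tau$. Hence one of $H_1,H_2$ vanishes at $\hat D$. With $Y=\max H_1-\max H_2$, the excess misfit is at least $Y_+$ or at least $Y_-$, and $\hat D,e_1,e_2$ determine which.

If the radius is small, $H_i(\cdot,\sqrt p)$ attains its maximum in a fixed neighborhood of $e_i$ on which it is uniformly strongly concave. Its spherical gradient at $e_i$ is a sum of independent centered terms of size $O(1/N)$. Therefore $\mathbb E|Y-Y_0|\le C/N$, where
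$$Y_0=H_1(e_1,\sqrt p)-H_2(e_2,\sqrt p).$$
Let $Y_1$ be the conditional mean of $Y_0$ given everything the estimator sees. Taking the smaller of the conditional means of $(Y_0)_+$ and $(Y_0)_-$ gives
$$\mathbb E\,\mathcal E(\hat D)\ge\tfrac12\big(\mathbb E|Y_0|-\mathbb E|Y_1|\big)-C/N .$$

Given $e_1,e_2$ and the matrices, each of $Y_0,Y_1$ is a sum of independent centered terms bounded by $C/N$. Let $s_0^2,s_1^2\le C/N$ be their variances. The $L^1$ Berry–Esseen inequality [20] states that independent centered variables $X_j$ of total variance $s^2>0$ satisfy
$$\Big|\,\mathbb E\big|\textstyle\sum_jX_j\big|-s\sqrt{2/\pi}\,\Big|\le Cs^{-2}\sum_j\mathbb E|X_j|^3 .$$
In our case the right side is at most $C/N$. Thus
$$\mathbb E\,\mathcal E(\hat D)\ge c\,\mathbb E(s_0-s_1)-C/N\ge c\sqrt N\,\mathbb E(s_0^2-s_1^2)-C/N .$$

Finally, $s_0^2-s_1^2$ is $N^{-2}$ times the sum of the expected conditional variances of $\frac12(e_i\cdot x_j-\tau)^2$ given $y_j$. For a unit vector $w\in\ker\Phi_j$, we have $|e_i\cdot w|\ge1/2$ with probability at least $c$. On that event the expected conditional variance is at least $c$. So $\mathbb E(s_0^2-s_1^2)\ge c/N$, which proves (c). ∎

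Pixel sampling has at most $\binom nm$ row spaces. For inpainting, Theorem 6 therefore shows that the worst-case error does not tend to zero, even with one missing pixel per block.

### D. The spectrum of the misfit

The upper bounds rest on the polyhedral structure of the Lasso.

**Lemma 7.** *For all $D\in\mathcal D$ and $R\ge1$,*
$$\int_{|\xi|\le R}\langle\xi\rangle^2\,|\mathcal F(\chi f_D)|\,d\xi\le C\log^n(2R). \tag{8}$$
*If the image is $\kappa$-regular, then also*
$$\int_{|\xi|\le R}\langle\xi\rangle\,|\mathcal F(\chi f_D-\chi f_{D^*})|\,d\xi\le C\rho(D,D^*)\log^n(2R), \tag{9}$$
$$\mathcal E(D)\le C\rho(D,D^*)^2. \tag{10}$$

*Proof.* Put $\|v\|_*=\sup_{R\ge1}\log^{-n}(2R)\int_{|\xi|\le R}|\mathcal Fv|$. Multiplication by a fixed smooth compactly supported function is bounded in this norm, because it convolves the transform with a Schwartz function.

*Simplices.* Let $T_0=\{0\le x_1\le\dots\le x_n\le1\}$. Integrating successively in $x_1,\dots,x_n$ expresses $\mathcal F(e^{x_1+\dots+x_n}1_{T_0})$ as $2^n$ terms. Each is bounded by
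$$C\prod_{i=1}^n\big(1+|\xi_{l_i}+\dots+\xi_i|\big)^{-1}$$
for some indices $l_i\le i$. A triangular change of variables shows that $e^{x_1+\dots+x_n}1_{T_0}$ has finite norm. By smooth multiplication, every polynomial $Q$ of degree at most two satisfies
$$\|Q1_T\|_*\le C\sup_T|Q| \tag{11}$$
for $T=T_0$. Any simplex $T\subset[-2,2]^n$ is an affine image of $T_0$ under a map of bounded norm. The Jacobians in space and frequency cancel, so (11) holds uniformly for all such $T$.

*Proof of (8).* By Lasso duality, the residual $\nabla f_D(x)$ is the projection of $x$ onto $\{u:\|D^Tu\|_\infty\le\lambda\}$. This projection is 1-Lipschitz. It is affine on the sum of each face and its normal cone, and there are at most $3^p$ faces. Hence $[-2,2]^n$ can be cut into at most $C$ simplices, on each of which $f_D$ is a quadratic with bounded coefficients.

As $\nabla f_D$ is Lipschitz, the distributional second derivatives have no singular part. The product rule and (11) give $\|(1-\Delta)(\chi f_D)\|_*\le C$, which is (8).

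*Proof of (9).* Choose the order and signs of the columns so that $E=D-D^*$ has norm $\delta=\rho(D,D^*)$. Lasso coefficients are bounded on the cube, since $\lambda\|\alpha\|_1\le|x|^2/2$. Substituting the coefficients for one dictionary into the objective of the other gives $|f_D-f_{D^*}|\le C\delta$ there.

To compare gradients, write $u=\nabla f_D(x)=x-D\alpha$ and define
$$K_t=\{v:\|D^{*T}v+tE^Tu\|_\infty\le\lambda\},\qquad0\le t\le1 .$$
The optimality conditions show that $u$ is the projection of $x-E\alpha$ onto $K_1$. The projection of $x$ onto $K_0$ is $\nabla f_{D^*}(x)$.

The sets $K_t$ are nonempty and have a closed convex graph over $[0,1]$, so the projection of $x$ onto $K_t$ is continuous in $t$. For each $t$, it equals the projection onto the affine space cut out by some linearly independent active constraints. It thus selects continuously among finitely many affine functions of $t$, each of slope at most $|E^Tu|/\kappa$. Consequently
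$$|\nabla f_D(x)-\nabla f_{D^*}(x)|\le|E\alpha|+|E^Tu|/\kappa\le C\delta .$$
Apply (11) to $f_D-f_{D^*}$ and its first derivatives, on a common refinement of the two subdivisions. The product rule gives (9).

*Proof of (10).* Freezing the coefficients at their values for $D^*$ gives a quadratic in $D$, with bounded coefficients, that dominates $\psi$ and equals it at $D^*$. This quadratic is minimized on the sphere $\mathcal D$ at $D^*$. Its gradient there is therefore a bounded multiple of $D^*$. Since $\langle D^*,D-D^*\rangle=-\frac12\|D-D^*\|_F^2$, (10) follows. ∎

## IV. The Main Algorithm

The estimator does not reconstruct individual blocks. It first synthesizes a weighted set of blocks whose distribution agrees with the measurements, and then applies ordinary DL to that set.

### A. The synthesis stage

Let $\mu$ be the empirical distribution of the blocks. For a frequency $\xi$, let $\xi_j=\Phi_j^\dagger\Phi_j\xi$ be its projection onto the $j$th row space. The number $\xi_j\cdot x_j=\xi\cdot\Phi_j^\dagger y_j$ is observable. Blocks whose row spaces pass near $\xi$ therefore carry information about $\mathcal F\mu$ near $\xi$.

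The small constants $\sigma$ and $c_1\le1$ below are chosen in the proof of Theorem 8.

> **Algorithm 1. Dictionary learning from synthesized blocks.**
>
> 1. Set $R=(c_1L/\log N)^{1/q}$. If $R<1$, return any dictionary.
> 2. Take a maximal $\sigma$-separated set $\Lambda$ in the ball of radius $R$. For $\xi\in\Lambda$, let $J_\xi=\{j:|\xi-\xi_j|\le\sigma\}$.
> 3. Among probability measures $\nu$ on a minimal $N^{-2}$-net of the unit ball, find a minimizer $\tilde\mu$ of $\max_{\xi\in\Lambda}\langle\xi\rangle^{-q/2}|S_\xi(\nu)|$, where
> $$S_\xi(\nu)=\frac1{|J_\xi|}\sum_{j\in J_\xi}\big(e^{-i\xi_j\cdot x_j}-\mathcal F\nu(\xi_j)\big).$$
> An empty average is zero.
> 4. Return a minimizer $\hat D\in\mathcal D$ of $\int f_D\,d\tilde\mu$.

Step 3 is a convex program whose size is polynomial in $N$ for fixed $n$. It does not involve $p$ or $\lambda$.

### B. The dictionary stage

Step 4 is a complete-data DL problem. As in the definition of $D^*$, we take a global minimizer.

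**Theorem 8.** *Let $N\ge3$. Use either a Gaussian bank of size $L\le N$, or the BIG scheme with $L=N$. For every image, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(\hat D)\le C\log^nN\left[\Big(\frac{\log N}N\Big)^{1/2}+\Big(\frac{\log N}L\Big)^{2/q}\right].$$
*For every $\kappa$-regular image, it also satisfies*
$$\mathbb E\rho(\hat D,D^*)^2\le C\log^{2n}N\left[\frac{\log N}N+\Big(\frac{\log N}L\Big)^{2/q}\right].$$

*Proof.* Both errors are bounded, so we may assume $R\ge1$ and discard events of probability $C/N^2$. Put $\epsilon=\sqrt{\log N/N}$.

*Concentration.* The squared distance from a unit vector to a Gaussian row space has the $\mathrm{Beta}(q/2,m/2)$ law. A Gaussian row space therefore passes within $\sigma$ of $\xi$ with probability at least $c\langle\xi\rangle^{-q}$.

Let $\pi_\xi$ be the probability that $j\in J_\xi$, conditional on the bank if there is one. Note that $|\Lambda|\le CN^n$. For small $c_1$, Chernoff's inequality shows that outside a discarded event, for all $\xi\in\Lambda$,
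$$\pi_\xi\ge c\langle\xi\rangle^{-q},\qquad N\pi_\xi\ge(c/c_1)\log N .$$

Given the bank, the variables
$$1_{\{j\in J_\xi\}}\big(e^{-i\xi_j\cdot x_j}-\mathcal F\mu(\xi_j)\big)$$
are independent and bounded by $2$, with second moments at most $4\pi_\xi$. Their means sum to zero, because the $\Phi_j$ are identically distributed. Outside another discarded event, Bernstein's inequality bounds their sum by $C\sqrt{N\pi_\xi\log N}$, and Chernoff's inequality gives $|J_\xi|\ge N\pi_\xi/2$. Hence $|S_\xi(\mu)|\le C\epsilon\langle\xi\rangle^{q/2}$ on $\Lambda$.

Rounding $\mu$ to the net changes each $S_\xi$ by at most $R/N^2\le1/N$. So $\tilde\mu$ obeys the same bound. With $F=\mathcal F(\mu-\tilde\mu)$, subtraction gives
$$\Big|\frac1{|J_\xi|}\sum_{j\in J_\xi}F(\xi_j)\Big|\le C\epsilon\langle\xi\rangle^{q/2},\qquad\xi\in\Lambda. \tag{12}$$

*From averages to values.* Define
$$w(\xi)=\epsilon\langle\xi\rangle^{q/2}+\langle\xi\rangle^2/R^2,\qquad M=\sup|F|/w<\infty .$$
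We have $w(\xi+\zeta)\le\langle\zeta\rangle^{n+2}w(\xi)$ and $F=(2\pi)^{-n}F*\mathcal F\chi$. Therefore $|\nabla F|\le C_nMw(\zeta)$ on the unit ball about any $\zeta$, where $C_n\ge1$ depends only on $n$. Choose $\sigma=1/(4C_n)$, and choose $c_1$ afterwards.

If $|\zeta|\le R$, take $\xi\in\Lambda$ within $\sigma$ of $\zeta$. All the points in (12) are within $2\sigma$ of $\zeta$, so $|F(\zeta)|\le(C+M/2)\,w(\zeta)$. If $|\zeta|>R$, then $|F(\zeta)|\le2\le2w(\zeta)$. Hence $M\le C$, and $|F|\le C\min\{1,w\}$.

It follows that, for $s=1,2$,
$$|F(\xi)|\le C\epsilon_s\langle\xi\rangle^s,\qquad\epsilon_s=\epsilon+R^{-s}. \tag{13}$$
Indeed, $\min\{1,\langle\xi\rangle^2/R^2\}\le\langle\xi\rangle^s/R^s$. The first term of $w$ is at most $\epsilon\langle\xi\rangle^s$ when $q\le2s$. When $q>2s$, we use $L\le N$ to get
$$\min\{1,\epsilon\langle\xi\rangle^{q/2}\}\le\epsilon^{2s/q}\langle\xi\rangle^s\le R^{-s}\langle\xi\rangle^s .$$

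*The dictionary.* By the choice of $\hat D$,
$$\mathcal E(\hat D)\le\int(f_{\hat D}-f_{D^*})\,d(\mu-\tilde\mu)\le\int|\mathcal F(\chi f_{\hat D}-\chi f_{D^*})|\,|F|\,d\xi .$$
Use (13) on $|\xi|\le N$, and use $|F|\le2$ on the dyadic shells beyond $N$. With (8) and $s=2$, this gives $\mathcal E(\hat D)\le C\epsilon_2\log^nN$. With (9) and $s=1$, it gives
$$\kappa\rho(\hat D,D^*)^2\le C\rho(\hat D,D^*)\,\epsilon_1\log^nN .$$
These are the two claims. ∎

Together with Theorem 6, this settles how much diversity is needed. For $q=1$, about $\sqrt N$ matrices give the best squared error up to logarithms. For $q\ge2$, any $L\le N^{1-c}$ loses a power of $N$.

### C. Sensing with feedback

Feedback gives little benefit in the minimax estimation of a single sparse vector [21]. Here it changes the exponent, because a rough dictionary indicates which frequencies should be measured next.

Assume that $\kappa$ is known, and put $\delta_t=2^{1-t}\sqrt p$. Let $\mathcal N_t$ be a maximal $c_2\delta_t$-separated subset of $\mathcal D$ in the Frobenius norm, where $c_2\le1$ is small. For a large integer constant $C_1$, let $T$ be the largest integer with $2C_14^T\le N$. We may assume $T\ge1$. In advance, choose disjoint uniformly random batches of blocks, of sizes
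$$N_t=C_14^t(T-t+1),\qquad1\le t\le T .$$
These sizes sum to at most $N$.

> **Algorithm 2. Dictionary learning with one measurement per block.**
>
> Start from any $D_0\in\mathcal N_0$. For $t=1,\dots,T$:
>
> 1. Let $\mathcal C_t=\{D\in\mathcal N_t:\|D-D_{t-1}\|_F\le2\delta_{t-1}\}$.
> 2. Put $v_D=(2\pi)^{-n}\mathcal F(\chi f_D-\chi f_{D_{t-1}})$. Let $\pi_t$ be the probability density proportional to $\sum_{D\in\mathcal C_t}|v_D|$, or any positive density if this sum is zero.
> 3. For each block in batch $t$, draw $\xi_j\sim\pi_t$ independently and measure $\xi_j\cdot x_j$.
> 4. Let $D_t\in\mathcal C_t$ minimize the batch average of $\operatorname{Re}\big(v_D(\xi_j)e^{i\xi_j\cdot x_j}\big)/\pi_t(\xi_j)$.
>
> Return $D_T$.

**Theorem 9.** *For every $\kappa$-regular image, $\mathbb E\rho(D_T,D^*)^2\le C/N$.*

*Proof.* Say that round $t$ succeeds if $\rho(D_t,D^*)\le\delta_t$. Round $0$ always succeeds.

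Suppose that round $t-1$ succeeds. Some candidate in $\mathcal C_t$ is then within $c_2\delta_t$ of a signed permutation of $D^*$. By (10), its excess misfit is at most $\kappa\delta_t^2/2$ if $c_2$ is small. By regularity, round $t$ succeeds provided each average in step 4 is within $\kappa\delta_t^2/4$ of $\psi(D)-\psi(D_{t-1})$. There are two sources of error.

The first is the choice of the batch. By a volume bound, the pairs $(D_{t-1},D)$ that can follow a successful round belong to a deterministic set of size at most $C$. For each such pair, $|f_D-f_{D_{t-1}}|\le C\delta_t$ on the unit ball. Hoeffding's inequality holds for sampling without replacement [22]. So all the corresponding batch means are within $\kappa\delta_t^2/8$ of the image means, except with probability $Ce^{-cN_t\delta_t^2}$.

The second is the choice of the frequencies. Summing (9) over dyadic shells gives $\sum_{D\in\mathcal C_t}\|v_D\|_{L^1}\le C\delta_t$. Given the batches and the past, the terms in step 4 are therefore independent and bounded by $C\delta_t$. By Fourier inversion, their means are $f_D(x_j)-f_{D_{t-1}}(x_j)$. Hoeffding's inequality again gives errors of at most $\kappa\delta_t^2/8$, except with probability $Ce^{-cN_t\delta_t^2}$.

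Since $N_t\delta_t^2=4pC_1(T-t+1)$, a large $C_1$ ensures that the first failure occurs in round $t$ with probability at most $C8^{-(T-t)}$. Even in that case, the restriction in step 1 gives
$$\rho(D_T,D^*)\le\delta_{t-1}+\sum_{s\ge t}2\delta_{s-1}\le5\delta_{t-1}.$$
Hence
$$\mathbb E\rho(D_T,D^*)^2\le\delta_T^2+C\sum_{t=1}^T8^{-(T-t)}4^{-t}\le C4^{-T}\le C/N .\qquad∎$$

By Theorem 6(a), this rate is optimal for every $m<n$.

## V. Conclusion

Spatial diversity makes the ideal dictionary learnable without a sparse model, although minimizing the DL-M objective does not achieve this. When the matrices are chosen in advance, the optimal error contains the term $L^{-2/(n-m)}$, and Gaussian matrices are optimal up to logarithms. Feedback removes this term for regular images.

These are worst-case rates in fixed dimension. The hard images have a single active atom, and faster recovery is possible under exact sparse models [4]. The algorithms establish attainability and are not practical for $8\times8$ blocks. Two questions remain open.

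- *Constants and logarithms.* We have not tracked the dependence on $n$ and $p$, and we do not know whether the logarithms in Theorem 8 are necessary.

- *Feedback without regularity.* Theorem 9 uses quadratic growth to localize the search. The optimal excess misfit of feedback schemes over all images is not determined here.
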